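# Exponential and Cosine Step Sizes in Low Dimension: Bottlenecks, Tight Rates, and Critical Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhuang, and Orabona (2021) bounded the error of Stochastic Gradient Descent (SGD) with exponential and cosine step sizes on smooth functions satisfying the Polyak-Łojasiewicz (PL) condition. Their noise terms exceed those of a quadratic by the condition number $\kappa$. We determine how much of this factor is real under isotropic Gaussian noise, in every fixed dimension and up to logarithms. For every non-increasing schedule, we show that one explicit weighted sum of the step sizes decides whether SGD reaches a given accuracy. It follows that the known bound is tight exactly from dimension three on for the exponential step size, and exactly from dimension four on for the cosine step size. Below these dimensions we prove polynomially better rates, with matching lower bounds. The exponential step size is optimal among all non-increasing schedules in each dimension. In the plane, it beats the standard tuned polynomial step size by a factor $\sqrt\kappa$.

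## 1 Introduction

The PL condition is a common substitute for strong convexity in non-convex optimization. For gradient descent, the substitution costs almost nothing. For SGD, the usual analysis pays for it: with smoothness $L$, PL constant $\mu$, and noise level $\sigma$, the error after $T$ steps grows from $\sigma^2/(\mu T)$ to $\kappa\sigma^2/(\mu T)$, where $\kappa=L/\mu$.

This factor appears in the guarantees of Li et al. (2021) for the exponential, cosine, and polynomial step sizes, and they left optimality open. It is now known that no algorithm avoids it when the dimension is large and the noise is adversarial (Masiha et al., 2026; Ou and Wang, 2026). However, Li et al. test their theory in a very different situation: a function of two variables, with independent Gaussian noise on each coordinate. The high-dimensional lower bounds do not apply there. They also cannot tell one schedule from another.

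In this paper, we show that in low dimension each schedule has its own dependence on $\kappa$. The table gives the worst-case error in units of $\sigma^2/L$, up to logarithmic factors.

| Step size | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ | Li et al. (2021) |
|---|---|---|---|---|---|
| Polynomial | not treated | $\kappa^2/T$ | $\kappa^2/T$ | $\kappa^2/T$ | $\kappa^2/T$ |
| Exponential | $\kappa/T$ | $\kappa^{3/2}/T$ | $\kappa^2/T$ | $\kappa^2/T$ | $\kappa^2/T$ |
| Cosine | $\kappa^{2/3}/T^{2/3}$ | $\kappa/T^{2/3}$ | $\kappa^{4/3}/T^{2/3}$ | $\kappa^{5/3}/T^{2/3}$ | $\kappa^{5/3}/T^{2/3}$ |

Our contributions are the following.

- We prove an upper and a lower bound for *every non-increasing schedule*. Their hypotheses are complementary up to poly-logarithmic factors.
- We deduce the *tight rates* in the table. The cosine rate also holds with warm restarts.
- We show that *no non-increasing schedule improves on the exponential one* by more than logarithms, even if it is tuned with knowledge of $\mu$, $\sigma$, and $d$.

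Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states and proves the theorems, using lemmas that are proved in the Appendix.

## 2 Related Work

**Exponential and cosine step sizes** Li et al. (2021) proved that both schedules adapt to the noise level under the PL condition. Vaswani et al. (2022) studied unknown smoothness and acceleration. Jiang et al. (2024) treated general Łojasiewicz exponents and removed a logarithm from the exponential rate. The PL analyses in these works solve a scalar recursion for the expected gap, in which the dimension plays no role.

**Lower bounds under the PL condition** Yue et al. (2023) settled the deterministic case. Masiha et al. (2026) and Ou and Wang (2026), the closest works to ours, show that accuracy $\epsilon$ requires $\Omega(\kappa\sigma^2/(\mu\epsilon))$ stochastic gradients. Their results cover all algorithms, but use a growing dimension and noise designed to hide coordinates. Ours concern SGD only, and need just three dimensions and Gaussian noise.

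For $d\le3$, Ou and Wang also give a geometric search method that uses $\tilde O(\kappa+\sigma^2/(\mu\epsilon))$ gradients. Hence our lower bounds cannot follow from oracle complexity. They separate SGD from the best algorithm by $\sqrt\kappa$ for $d=2$ and by $\kappa$ for $d=3$.

**Langevin dynamics** SGD with Gaussian noise discretizes a Langevin diffusion. Chewi and Stromme (2024) showed that, for a fixed $C^2$ function with a unique minimizer, the rescaled log-Sobolev constant tends to the PL constant at low temperature. We take the worst function at each horizon, so that limit does not apply. We borrow the interpolation of Vempala and Wibisono (2019), a gradient estimate of Chewi et al. (2022), and the Girsanov comparison of Dalalyan (2017).

**Bottlenecks** That narrow openings slow a diffusion is classical (Zwanzig, 1992; Holcman and Schuss, 2014). So is bounding the slowdown by the congestion of paths (Diaconis and Stroock, 1991). We build on both ideas to find the largest slowdown compatible with smoothness and the PL condition.

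## 3 Problem Set-up

**Notation** Norms are Euclidean and $\Lambda=\lceil\ln T\rceil$. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. Throughout, $T$ exceeds a threshold depending only on $d$. The symbols $\tilde\Theta$ and $\tilde\Omega$ hide factors $\Lambda^{\pm C}$.

**Setting and Assumptions** SGD minimizes $f:\mathbb R^d\to\mathbb R$, with finite infimum $f^\star$, through $x_{t+1}=x_t-\eta_tg_t$ for $t=1,\dots,T$. We assume:

- **(A1)** $\nabla f$ is $L$-Lipschitz.
- **(A2)** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$, where $0<\mu\le L$.
- **(A3)** $g_t=\nabla f(x_t)+\sigma\xi_t$, where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian vectors.

A *schedule* is a deterministic sequence $1/L\ge\eta_1\ge\dots\ge\eta_T\ge0$. Its worst-case error $\mathcal E_d$ is the supremum of $\mathbb Ef(x_{T+1})-f^\star$ over all such $f$ and all $x_1$ with $f(x_1)-f^\star\le\sigma^2/L$.

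**Discussion on the assumptions** Assumption (A3) is a special case of the noise condition of Li et al., with $a=0$ and $b=d\sigma^2$ in their notation. Our lower bounds therefore apply to their setting. The restriction on $x_1$ isolates the noise term, and Theorem 1 does not need it. Adding a coordinate $u$ with objective $\mu u^2/2$ shows that $\mathcal E_d$ is non-decreasing in $d$.

**Step Sizes** The exponential, cosine, and polynomial step sizes of Li et al. are

$$\eta_t=\frac1L\Big(\frac\beta T\Big)^{t/T},\qquad \eta_t=\frac1{2L}\Big(1+\cos\frac{t\pi}T\Big),\qquad \eta_t=\min\Big\{\frac1L,\frac{2t+1}{\mu(t+1)^2}\Big\}.$$

We allow any $1\le\beta\le\kappa$. The choice $\beta=1$ uses neither $\mu$ nor $\sigma$.

## 4 Tight Rates and Critical Dimensions

### 4.1 Noise, Bottlenecks, and Step Sizes

We begin with a heuristic that the proofs do not use. A step size $\eta$ acts as a temperature $\tau\approx\eta\sigma^2$. At height $\Delta$ above the minimum, the PL condition allows slopes as small as $\sqrt{\mu\Delta}$. On such slopes the iterates spread over a chamber of width $\ell\approx\tau/\sqrt{\mu\Delta}$.

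Smoothness allows the way down to be a channel of width only $w\approx\sqrt{\tau/L}$. When $w<\ell$, progress slows by the ratio of the cross-sections, $(w/\ell)^{d-1}$. For $\Delta=\sigma^2\theta$, this ratio is $(\theta/(\kappa\eta))^{(d-1)/2}$. Steps larger than $\theta$ are too noisy to hold the iterates below $\Delta$. This suggests measuring progress at level $\theta$ by

$$V_d(\theta)=\mu\sum_{t:\,0<\eta_t\le\theta}\eta_t\,\min\Big\{1,\frac{\theta}{\kappa\eta_t}\Big\}^{(d-1)/2}.$$

### 4.2 Convergence Guarantees and Lower Bounds

Call $\theta$ *admissible* if $T^{-2}\le L\theta\le\frac14\kappa^{-(d+1)/2}$. The first two theorems hold for every schedule, with a constant $C_d$ that depends only on $d$.

**Theorem 1 (Upper bound).** Assume (A1, A2, A3). If $\theta$ is admissible and $V_d(\theta)\ge\Lambda^{C_d}$, then for every $x_1$,

$$\mathbb Ef(x_{T+1})-f^\star\le\Lambda^{C_d}\sigma^2\theta+\frac1{T^2}\exp\Big(-\mu\sum_{t:\,\eta_t>\theta}\eta_t\Big)(f(x_1)-f^\star).$$

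In particular, $\mathcal E_d\le2\Lambda^{C_d}\sigma^2\theta$.

**Theorem 2 (Lower bound).** Assume (A3). If $\theta$ is admissible and $V_d(\theta)\le\Lambda^{-C_d}$, then there are a $C^\infty$ function $f$ satisfying (A1, A2), with a unique minimizer, and a point $x_1$ with $f(x_1)-f^\star\le\sigma^2\theta$, such that

$$\mathbb Ef(x_{T+1})-f^\star\ge\Lambda^{-C_d}\sigma^2\theta.$$

**Theorem 3 (Tight rates).** Let $T\ge\kappa^7$.

(i) The exponential step size has
$$\mathcal E_d=\tilde\Theta\Big(\kappa^{(\min\{d,3\}-1)/2}\,\frac{\sigma^2}{\mu T}\Big),$$
and the lower bound holds for every schedule.

(ii) The cosine step size has
$$\mathcal E_d=\tilde\Theta\Big(\kappa^{(\min\{d,4\}+1)/3}\,\frac{\sigma^2}{LT^{2/3}}\Big).$$

(iii) For $d\ge2$, the polynomial step size has $\mathcal E_d=\tilde\Theta(\kappa\sigma^2/(\mu T))$.

**Adaptivity to Noise** At the levels $\theta$ used for (i) and (ii), the steps larger than $\theta$ make up at least half of $\sum_t\eta_t$. So the improved noise terms come with the same exponential decay of the initial gap as in Li et al., up to a constant in the exponent.

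**Cosine Step Size with Restarts** Part (ii) also holds with warm restarts, where $T$ is now the length of the last cycle. See Appendix A.1.

**Proofs of the Theorems** By rescaling $f$ and $x$, we assume $L=1$, $\sigma^2=2$, and $f^\star=0$. Then $\mu=1/\kappa$, and admissibility implies $\kappa\le T^2$. We ignore steps equal to zero.

Write $\Delta_t=\mathbb Ef(x_t)$ and $S(\theta)=\sum_{\eta_t\le\theta}\eta_t$. The descent inequality (Li et al., 2021, Lemma 1) and (A2) give

$$\Delta_{t+1}\le\Delta_t-\tfrac{\eta_t}2\mathbb E\|\nabla f(x_t)\|^2+d\eta_t^2\le(1-\mu\eta_t)\Delta_t+d\eta_t^2.\tag{1}$$

By induction, for $m\le n$,

$$\Delta_n\le\exp\Big(-\mu\sum_{m\le t<n}\eta_t\Big)\Delta_m+d\kappa\eta_m.\tag{2}$$

The definition of $V_d$ gives

$$V_d(\theta)\ge\kappa^{-(d+1)/2}S(\theta).\tag{3}$$

The upper bound needs two lemmas. Let $H$ denote differential entropy and $B_s$ a standard Brownian motion. For a density $p$, put $D_\tau(p)=\mathbb E_p\|\nabla f+\tau\nabla\ln p\|^2$.

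**Lemma 1.** Assume (A1, A2), $\kappa\le T^2$, and $0<\tau\le\theta$. Every smooth positive density $p$ with finite second moment satisfies

$$D_\tau(p)\ge\Lambda^{-C}\mu\min\{1,\mu\theta/\tau\}^{(d-1)/2}\big(\mathbb E_pf-\Lambda^C\theta\big).$$

**Lemma 2.** Assume (A1). Let $x$ have finite second moment and be independent of $B$. For $0<s\le\eta\le1/4$, let $p_s$ be the density of $z_s=x-s\nabla f(x)+\sqrt{2\eta}B_s$. Then

$$\frac d{ds}\big(\mathbb Ef(z_s)-\eta H(z_s)\big)\le-\tfrac14D_\eta(p_s)+2d\eta^2.$$

For the lower bound, let $d\ge2$ and write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. The hard function has parameters $\theta_0>0$ and $\nu\in[\Lambda^3\mu,1/4]$. Set $R=\sqrt{\theta_0/\nu}$, $\gamma=\nu R$, and

$$\theta_j=2^{-j}\theta_0,\qquad \ell_j=\frac{2^{-j}R}{\Lambda^2},\qquad w_j=\Lambda^2\sqrt{\theta_j},\qquad \epsilon_j=\frac{w_j}{\ell_j}=\Lambda^4\sqrt{2^j\nu}.$$

Note that $\theta_j/\ell_j=\Lambda^2\gamma$. Let $J$ be the least $j\ge0$ with $\epsilon_j>1/\Lambda$. Since $\nu\ge T^{-2}$, we have $J\le4\Lambda$.

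Moving left from $u=R$, lay down consecutive *blocks* $j=0,\dots,J-1$. Block $j$ consists of $2^j$ *cells* of length $3\ell_j$. The total length is $3JR/\Lambda^2\le R/2$.

Fix a non-decreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'\ge1$ on $[1/3,2/3]$. On a cell of block $j$, translate $u$ to a local coordinate $v\in[-2\ell_j,\ell_j]$ and set

$$h=\Lambda^2\theta_j\;\chi\Big(2+\frac v{\ell_j}\Big)\,\chi\Big(\frac{2w_j-v}{3w_j}\Big)\,\chi\Big(\frac{2\|y\|}{w_j}-1\Big).$$

Outside the cells, set $h=0$. Each cell thus contains a wall, steep on its right and gentle on its left, pierced by a narrow channel. Finally, define

$$f=q+h,\qquad q=\frac\nu2\big(u^2+\|y\|^2\big)+\frac\gamma2\Big(\sqrt{\gamma^2+\|y\|^2}-\gamma\Big).\tag{4}$$

**Lemma 3.** The function (4) is $C^\infty$ and satisfies (A1, A2). Moreover, $f(0)=0$, $f\ge\nu\|x\|^2/2$, and $\partial_uf\le\nu(u+C\Lambda^4R)$.

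We compare SGD on this function with the diffusion

$$dX_s=-\nabla f(X_s)\,ds+\sqrt{2\tau(s)}\,dB_s,\tag{5}$$

where $\tau$ is a positive non-increasing step function. Let $Z_\tau=\int e^{-f/\tau}$ and $\pi_\tau=e^{-f/\tau}/Z_\tau$.

**Lemma 4.** Suppose that $\tau\le\theta_0$ on $[0,W]$ and

$$\nu\int_0^W\min\{1,\nu\theta_0/\tau(s)\}^{(d-1)/2}\,ds\le\Lambda^{-6d}.$$

From any starting point with $u\ge R$, we have $\mathbb P(f(X_W)\ge\theta_0/32)\ge1/4$.

**Lemma 5.** (a) Suppose that $\tau\ge\Lambda^2\theta_0$ on $[0,W]$ and $\tau(0)\le(1+\delta)\tau(W)$, with $\delta\le1$. Then $K(s)=\mathrm{KL}(X_s\|\pi_{\tau(s)})$ satisfies $K(W)\le C(e^{-\nu W/2}K(0)+\delta)$.

(b) For any non-increasing $\tau$, if $X_0\sim\pi_{\tau(0)}$, then $X_s$ has density at least $e^{-f/\tau(s)}/Z_{\tau(0)}$.

**Lemma 6.** Start (5) at $x_n$, and use temperature $\eta_t$ for a duration $\eta_t$, for $t=n,\dots,T$ in turn. The KL divergence of $(x_n,\dots,x_{T+1})$ from the diffusion at the corresponding times is at most $\eta_n\Delta_n+d\sum_{t\ge n}\eta_t^2$.

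*Proof of Theorem 1.* Let $m$ be the first index with $\eta_m\le\theta$. Condition on $x_m$ and put $f_m=f(x_m)$. Interpolate each step $t>m$ as in Lemma 2, with $x=x_t$ and $\eta=\eta_t$, so that $z_{\eta_t}$ has the law of $x_{t+1}$.

We first bound the entropy. By (2) and $\|\nabla f\|^2\le2f$, every interpolated point has $\mathbb E\|z_s-x_m\|^2\le CT^4(1+f_m)$. Gaussians maximize entropy for a given second moment, so

$$H(z_s)\le\bar H:=C\Lambda+\tfrac d2\ln(1+f_m).$$

In the other direction, $x_t$ contains an independent Gaussian summand of covariance $2\eta_{t-1}^2I$. The map $x\mapsto x-s\nabla f(x)$ is bi-Lipschitz, with Jacobian at least $(1-s)^d$. Hence

$$H(z_s)\ge H(x_t)+d\ln(1-s)\ge d\ln\eta_t.$$

Consider the potential $F=\mathbb Ef(z_s)+\eta_t(\bar H-H(z_s))$. Since $\eta_t\ln(1/\eta_t)\le\theta\ln(1/\theta)\le2\theta\Lambda$,

$$\mathbb Ef(z_s)\le F\le\mathbb Ef(z_s)+C\theta\bar H.$$

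The potential does not jump up between steps, because $\eta_t$ is non-increasing and $H\le\bar H$.

Let $r_t=\frac14\Lambda^{-C}\mu\min\{1,\mu\theta/\eta_t\}^{(d-1)/2}$, with the constant of Lemma 1. Admissibility gives $r_t\ge\Lambda^{-C}\theta$, and so $2d\eta_t^2\le\Lambda^Cr_t\theta$. Within step $t$, Lemmas 1 and 2 therefore give

$$F'\le-r_t\big(F-\Lambda^C\theta\bar H\big).$$

For $C_d$ large enough, $\sum_{t>m}r_t\eta_t\ge\Lambda^{-C}(V_d(\theta)-1)\ge10\Lambda$. At the start of step $m+1$, (1) gives $F\le f_m+C\theta\bar H$. Integrating, and using $\ln(1+f_m)\le10\Lambda+T^{-10}f_m$, we obtain

$$\mathbb E[f(x_{T+1})\mid x_m]\le T^{-10}f_m+\Lambda^C\theta\bar H\le T^{-9}f_m+\Lambda^C\theta.$$

Take expectations, bound $\Delta_m$ by (2), and note that $d\kappa T^{-9}\le\theta$. ∎

*Proof of Theorem 2.* For $\nu\in[\mu,1]$, start at $x_1=(\sqrt{\theta/\nu},0)$. All the functions below have $f(x_1)=\theta/2$. Define the Gaussian sequence

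$$\bar u_1=\sqrt{\theta/\nu},\qquad \bar u_{t+1}=(1-\nu\eta_t)\bar u_t-\sqrt2\,\eta_t\xi_{t,1}.$$

Its mean is non-negative, and $\mathbb E\bar u_{t+1}^2=(1-\nu\eta_t)^2\mathbb E\bar u_t^2+2\eta_t^2$. A step $\eta_t>\theta$ preserves the inequality $\mathbb E\bar u_t^2\ge\theta/\nu$. After any further steps of total size at most $1/(2\nu)$, we still have

$$\mathbb E\bar u_t^2\ge\theta/(4\nu).\tag{6}$$

Suppose first that $d=1$ or $\kappa<\Lambda^{28d}$. For large $C_d$, (3) gives $\mu S(\theta)\le1/2$. Taking $\nu=\mu$ and $f=\mu\|x\|^2/2$ in (6) yields $\Delta_{T+1}\ge\theta/8$.

From now on, $d\ge2$ and $\kappa\ge\Lambda^{28d}$. We use (4) with $\theta\Lambda^{-12}\le\theta_0\le\theta$ and $\Lambda^3\mu\le\nu\le\Lambda^{14d+6}\mu\le1/4$. For large $C_d$, two facts hold.

- The steps $\eta_t\le\theta_0$ satisfy the hypothesis of Lemma 4, because its left side is at most $(\nu/\mu)^{(d+1)/2}V_d(\theta)$.
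- From any index $n$ with $\eta_n\le\theta$, SGD and (5) are within total variation $C\Lambda^{-7d}$. Indeed, (2), (3), and admissibility bound the divergence in Lemma 6 by $C\theta\kappa+d\theta S(\theta)\le C(\kappa^{-1/2}+V_d(\theta))$. Now apply Pinsker's inequality.

It remains to reach $\{u\ge R\}$ at the moment the step size falls to $\theta_0$. Let $S'$ be the sum of the steps in $(\theta\Lambda^{-10},\theta]$.

*Fast decay: $S'\le\kappa/(2\Lambda^3)$.* Take $\nu=\Lambda^3\mu$ and $\theta_0=\theta\Lambda^{-10}$. By Lemma 3 and induction, the first coordinate of SGD satisfies $u_t\ge\bar u_t-C\Lambda^4R$.

After all steps larger than $\theta_0$, (6) gives $\mathbb E\bar u_t^2\ge\Lambda^{10}R^2/4$. A Gaussian with non-negative mean is at least its root mean square with probability at least $0.15$. Hence $\mathbb P(u_t\ge R)\ge0.15$. The two facts now give $\mathbb P(f(x_{T+1})\ge\theta_0/32)\ge c$.

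*Slow decay: $S'>\kappa/(2\Lambda^3)$.* Take $\nu=\Lambda^{14d+6}\mu$, $\theta_0=\theta\Lambda^{-12}$, and $\delta=\Lambda^{-14d}$. Split $(\theta\Lambda^{-10},\theta]$ into at most $C\delta^{-1}\ln\Lambda$ intervals whose endpoints have ratio at most $1+\delta$. The steps in one of them sum to at least $2\kappa\Lambda^{-14d-4}$, and these steps are consecutive.

Drop the first of these steps. The rest start at an index $n\ge2$, and their sum $W$ satisfies $\nu W\ge\Lambda^2$. Start the diffusion at $x_n$. Since $H(x_n)\ge d\ln\eta_n$ and $Z_\tau\le(2\pi\tau/\nu)^{d/2}$,

$$K(0)=\Delta_n/\eta_n+\ln Z_{\eta_n}-H(x_n)\le T^5.$$

By Lemma 5(a) and Pinsker's inequality, $X_W$ is within total variation $C\Lambda^{-7d}$ of some $\pi_\tau$ with $\theta_0<\tau\le\theta$.

Continue the diffusion from $\pi_\tau$ itself. By Lemma 5(b), after all steps larger than $\theta_0$ its density is at least $e^{-f/\theta_0}(2\pi\Lambda^{12}R^2)^{-d/2}$. On $[R,2R]\times[0,R]^{d-1}$ we have $f\le C\theta_0$, so this box has probability at least $c\Lambda^{-6d}$. Applying Lemma 4 and subtracting both total variation errors,

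$$\mathbb P\big(f(x_{T+1})\ge\theta_0/32\big)\ge c\Lambda^{-6d}-C\Lambda^{-7d}.$$

In both cases, $\Delta_{T+1}\ge\Lambda^{-C}\theta$. ∎

*Proof of Theorem 3.* Since $T\ge\kappa^7$, all levels used with Theorems 1 and 2 below are admissible. Also, by (2),

$$S(\theta)\ge3\kappa\Lambda\quad\Longrightarrow\quad\mathcal E_d\le d\kappa\theta+C\kappa T^{-3}.\tag{7}$$

(i) Let $\alpha=(\beta/T)^{1/T}$, so that $\alpha\ge1/2$ and $1-\alpha\le\Lambda/T$. For $4\beta/T\le\theta\le1$,

$$S(\theta)\ge\frac{\alpha\theta-\beta/T}{1-\alpha}\ge\frac{T\theta}{4\Lambda}.$$

For $d\le2$, apply (3) and Theorem 1 with $\theta=\Lambda^C\kappa^{(d+1)/2}/T$. For $d\ge3$, apply (7) with $\theta=12\Lambda^2\kappa/T$.

For the lower bound, take any schedule and $d\le3$. Then

$$V_d(\theta)\le\kappa^{-(d+1)/2}\theta^{(d-1)/2}\sum_{0<\eta_t\le\theta}\eta_t^{(3-d)/2}\le\kappa^{-(d+1)/2}T\theta.\tag{8}$$

Apply Theorem 2 with $\theta=\Lambda^{-C}\kappa^{(d+1)/2}/T$. Monotonicity in $d$ covers $d>3$.

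(ii) We have $(i/T)^2\le\eta_{T-i}\le(\pi i/(2T))^2$. Thus $S(\theta)\ge cT\theta^{3/2}$ for $16T^{-2}\le\theta\le1$. For $d\le3$, apply (3) and Theorem 1 with $\theta=\Lambda^C\kappa^{(d+1)/3}T^{-2/3}$. For $d\ge4$, apply (7) with $\theta=\Lambda(\kappa/T)^{2/3}$.

The first inequality in (8) holds in every dimension. For $d\le4$, it gives

$$V_d(\theta)\le C\kappa^{-(d+1)/2}\theta^{(d-1)/2}\sum_{1\le i\le T\sqrt\theta}(i/T)^{3-d}\le C\Lambda\kappa^{-(d+1)/2}T\theta^{3/2}.$$

Apply Theorem 2 with $\theta=\Lambda^{-C}\kappa^{(d+1)/3}T^{-2/3}$, and use monotonicity for $d>4$.

(iii) For $t\ge2\kappa$, (1) gives $(t+1)^2\Delta_{t+1}\le t^2\Delta_t+4d\kappa^2$, as in Li et al. (2021, Theorem 5). Together with (2), this yields $\mathcal E_d\le C\kappa^2/T$.

Conversely, $\eta_t\ge\kappa/(2T)$ and $\mu\sum_t\eta_t\le C\Lambda$. Hence $V_2(\theta)\le C\Lambda\sqrt{\theta T}/\kappa$. Apply Theorem 2 in dimension two with $\theta=\Lambda^{-C}\kappa^2/T$, and use monotonicity. ∎

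## 5 Conclusion

Under isotropic Gaussian noise, the PL guarantee of Li et al. (2021) for the exponential step size can be improved by a power of $\kappa$ exactly when $d\le2$. For the cosine step size, this is possible exactly when $d\le3$. Both facts follow from one criterion that applies to every non-increasing schedule.

We have not optimized the logarithmic factors or the requirement $T\ge\kappa^7$. The improved upper bounds use (A3), and we do not claim them for general noise. It remains open whether a rapidly oscillating schedule can beat the exponential one.

## A Appendix

We keep the normalization $L=1$, $\sigma^2=2$, $f^\star=0$.

### A.1 Cosine Step Size with Restarts

Let the cosine schedule be preceded by arbitrary deterministic steps in $[0,1]$. By (1), the expected gap stays below $2+d\kappa$. So (7) still holds. Theorem 1, applied conditionally at the start of the last cycle, gives the remaining upper bounds.

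For the lower bound, run $\bar u_t$ through the earlier steps too. Its mean stays non-negative, and the comparison $u_t\ge\bar u_t-C\Lambda^4R$ is unchanged. The first cosine step is at least $1/2$, so after it $\mathbb E\bar u_t^2\ge1/2\ge\theta/\nu$. The proof of Theorem 2 uses nothing else about the earlier steps.

### A.2 Proofs in Section 4

*Proof of Lemma 1.* Replacing $f(x)$ by $f(\sqrt\tau x)/\tau$, and rescaling $p$ and $\theta$, we may assume $\tau=1\le\theta$. Write $p=\varphi^2e^{-f}$ and $\iota=\|\nabla\varphi\|^2e^{-f}$, so that $D:=D_1(p)=4\int\iota$. Set

$$M=2d\Lambda,\qquad\omega(k)=\mu k\min\{1,\mu k\}^{(d-1)/2},\qquad Y=\mathbb E_p\,\omega(1+f)<\infty.$$

The ratio $\omega(k)/k$ is non-decreasing, and $\omega(\lambda k)\le\lambda^{(d+1)/2}\omega(k)$ for $\lambda\ge1$. Thus $Y\ge\frac{\omega(\theta)}\theta(\mathbb E_pf-\theta)$ and $\omega(2M+1)\le\Lambda^C\omega(\theta)$. It suffices to prove

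$$Y\le\omega(2M+1)+Y/2+\Lambda^CD.\tag{9}$$

The region $\{f<2M\}$ contributes at most $\omega(2M+1)$ to $Y$. We split the rest according to the gradient.

*Steep points.* Suppose that $f(x)\ge2M$ and $G=\|\nabla f(x)\|>M$. For $s\in[0,1/2]$, put $x^s=x-s\nabla f(x)$. Then $f(x^s)\le f(x)-\frac34sG^2$. In particular, $\delta:=f(x)-f(x^{1/2})\ge3M^2/8$. By Cauchy-Schwarz,

$$\big(\varphi(x)-\varphi(x^{1/2})\big)^2\le2\int_0^{1/2}e^{sG^2/2}\|\nabla\varphi(x^s)\|^2ds.$$

Therefore

$$p(x)\le2e^{-\delta}p(x^{1/2})+4\int_0^{1/2}e^{-sG^2/4}\iota(x^s)\,ds.$$

Multiply by $\omega(1+f(x))$. In the first term, bound this factor by $(1+\delta)^{(d+1)/2}\omega(1+f(x^{1/2}))$. In the second, bound it by $2\mu f(x)\le G^2$. Since $G_s=\|\nabla f(x^s)\|$ lies in $[G/2,3G/2]$, we have $G^2e^{-sG^2/4}\le4G_s^2e^{-sG_s^2/9}$.

Now integrate over the steep points and change variables through $x\mapsto x^s$, which is bi-Lipschitz with Jacobian at least $2^{-d}$. The first term contributes at most $Y/4$, because $M$ is large. The second contributes at most $CD$, because $\int_0^\infty\lambda e^{-s\lambda/9}ds\le9$ for all $\lambda\ge0$.

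*Flat points.* For integers $k\ge2M$, let $A_k=\{k\le f<k+1,\ \|\nabla f\|\le M\}$. If $A_k$ is non-empty, then $2\mu k\le M^2$ by (A2).

Tile $\mathbb R^d$ with cubes of side $1/M$. For each cube $Q$ meeting $A_k$, choose a point of $Q\cap A_k$ and follow the gradient flow from it until $f=k-M$. On this path $\|\nabla f\|\ge\sqrt{\mu k}$, so its length is at most $(M+1)/\sqrt{\mu k}$. By (A1), $\|\nabla f\|^2+2f$ is non-increasing along the flow. Hence $\|\nabla f\|\le2M$ on the path.

Sample the path at spacing at most $1/M$, list the cubes containing the samples, and erase loops. This gives distinct cubes $Q=Q_0,\dots,Q_n$, with consecutive ones touching, where

$$n\le N:=3M^2/\sqrt{\mu k}\quad\text{and}\quad N\ge1.$$

Let $Q_i^*$ be the concentric cube with three times the side of $Q_i$. By (A1), the values of $f$ on $Q_i^*$ are within $6d$ of its value at a path point in $Q_i$.

The Poincaré inequality on $Q_i^*$ bounds the squared difference of the averages of $\varphi$ on $Q_i$ and $Q_{i+1}$ by $C|Q|^{-1}\int_{Q_i^*}\|\nabla\varphi\|^2$. Telescoping, and using the Poincaré inequality on $Q$,

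$$\int_Q\varphi^2\le C\int_{Q_n}\varphi^2+CN\sum_{i=0}^n\int_{Q_i^*}\|\nabla\varphi\|^2.$$

A given cube belongs to at most $CN^d$ chains, since each such chain starts within $N$ cubes of it. Summing over $Q$ and multiplying by $e^{-k}$,

$$\int_{A_k}p\le CN^de^{-M}\int_{|f-(k-M)|\le6d}p\;+\;CN^{d+1}\int_{k-M-6d\le f\le k+1+6d}\iota.$$

Multiply by $\omega(k+2)$ and sum over $k$.

In the first integral $f\ge k/4$, so $\omega(k+2)\le C\omega(1+f)$. Each point is counted at most $C$ times, and $N^de^{-M}\le CM^{2d}T^{-d}$. These terms total at most $Y/4$.

In the second integral, $\omega(k+2)N^{d+1}\le CM^{2d+2}$, and each point is counted at most $CM$ times. These terms total at most $CM^{2d+3}D$. This proves (9). ∎

*Proof of Lemma 2.* As in Vempala and Wibisono (2019), the density solves

$$\partial_sp_s=\nabla\cdot\Big(p_s\big(\mathbb E[\nabla f(x)\mid z_s=\cdot\,]+\eta\nabla\ln p_s\big)\Big).$$

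Put $D=D_\eta(p_s)$ and $E=\mathbb E\|z_s-x\|^2$. Integrating by parts, the derivative in the lemma equals

$$-D+\mathbb E\big\langle\nabla f(z_s)-\nabla f(x),\ \nabla f(z_s)+\eta\nabla\ln p_s(z_s)\big\rangle\le-D/2+E/2.$$

The Laplacian of $f$ is at most $d$ almost everywhere. Expanding $D$ and integrating by parts therefore gives $\mathbb E\|\nabla f(z_s)\|^2\le D+2d\eta$, as in Chewi et al. (2022). Hence

$$E\le\eta^2\mathbb E\|\nabla f(x)\|^2+2d\eta^2\le2\eta^2(D+2d\eta+E)+2d\eta^2.$$

For $\eta\le1/4$, this implies $E\le D/7+4d\eta^2$, and the claim follows. ∎

*Proof of Lemma 3.* The function $h$ is non-negative, and vanishes near $y=0$ and to all orders at the ends of each cell. So $f$ is $C^\infty$, $f(0)=0$, and $f\ge\nu\|x\|^2/2$.

We have $\nu I\preceq\nabla^2q\preceq\frac34I$ and $\|\nabla^2h\|\le C\Lambda^2\theta_j/w_j^2\le1/4$, which gives (A1). Only the first factor of $h$ increases with $u$. Thus $\partial_uh\le C\Lambda^2\theta_j/\ell_j=C\Lambda^4\nu R$.

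Outside the support of $h$, (A2) follows from the strong convexity of $q$. On the support, $0\le u\le R$ and $\|y\|\ge w_j/2=\Lambda^6\gamma/(2\epsilon_j)\ge\gamma$. Since $\langle y,\nabla_yh\rangle\ge0$, there we have

$$\|\nabla f\|\ge\nu\|y\|+\gamma/3,\qquad \nu f\le C\Lambda^2\big(\nu\|y\|+\gamma/3\big)^2.$$

As $\nu\ge\Lambda^3\mu$, (A2) follows. ∎

*Proof of Lemma 4.* We first bound the probability of crossing one cell. Fix a cell of block $j$ and write $\ell,w,\epsilon$ for $\ell_j,w_j,\epsilon_j$. We claim that, while $\tau\in[\theta_j/2,\theta_j]$, from any point with $v=\ell$,

$$\mathbb P(\text{reach }v=-\ell\text{ within time }s)\le C\rho s,\qquad\rho:=\epsilon^{d-1}\theta_j/\ell^2.\tag{10}$$

Let $\mathcal A\Phi=\tau\operatorname{tr}\nabla^2\Phi-\langle\nabla f,\nabla\Phi\rangle$ be the generator, and let $r=\|(v,y)\|$. Note that $2\gamma\le\tau/\ell$. Fix a smooth $\zeta\ge0$ with $\zeta(z)=e^z$ on $[0,1/2]$ and $\zeta=0$ on $[1,\infty)$. Define

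$$\Gamma(r)=\frac{5^{d+1}}\ell\int_r^\infty\Big(\frac wz\Big)^{d-1}\zeta\Big(\frac z\ell\Big)dz,$$

$$\Phi_1=\Gamma(4w)+1-e^{v/\ell},\qquad\Phi_2=\Gamma(r)+(1-v/w)_+^\Lambda.$$

*Drift of $\Phi_1$.* For $-\ell\le v\le\ell$, we have $\partial_uh\le0$ and hence $\partial_uf\le\gamma$. So $\mathcal A\Phi_1\le e^{v/\ell}(\gamma/\ell-\tau/\ell^2)\le0$.

*Drift of $\Phi_2$.* Work in the region $\{v>0,\ r>3w\}$. Both terms of $\Phi_2$ vanish for $v\ge\ell$, so assume $v<\ell$. Either $\|y\|\ge w$, in which case $\nabla_yh=0$, or $v>2w$, in which case $h=0$. In both cases $\partial_rh\le0$. Also, $\|\nabla q\|\le2\gamma$ for $r\le\ell$. Therefore

$$\mathcal A\Gamma\le\frac{5^{d+1}}\ell\Big(\frac wr\Big)^{d-1}\Big(2\gamma\,\zeta(r/\ell)-\frac\tau\ell\,\zeta'(r/\ell)\Big).$$

This is non-positive for $r\le\ell/2$, and at most $C\rho$ elsewhere.

The second term of $\Phi_2$ is non-zero only for $v<w$. There $\|y\|\ge w$, and so

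$$-\partial_uf\ge\frac{\Lambda^2\theta_j}{3w}-\gamma\ge\frac{\Lambda^2\theta_j}{4w}.$$

With $z=1-v/w$, it follows that

$$\mathcal A(z^\Lambda)\le\frac{\theta_j\Lambda^2}{w^2}z^{\Lambda-2}\Big(1-\frac{\Lambda z}4\Big)\le\frac{\theta_j\Lambda^2}{w^2}\Big(\frac4\Lambda\Big)^{\Lambda-2}\le\frac{\theta_j\epsilon^{d+1}}{w^2}=\rho.$$

The last inequality holds for large $\Lambda$, because $\epsilon\ge\sqrt\nu\ge e^{-\Lambda}$. Thus $\mathcal A\Phi_2\le C\rho$.

*Gluing.* On $\{v\ge-\ell\}$, set

$$\Phi=\begin{cases}\Phi_1&\text{if }v\le0\text{ or }r\le3w,\\ \Phi_2&\text{if }v\ge5w,\\ \min\{\Phi_1,\Phi_2\}&\text{otherwise.}\end{cases}$$

The inequalities at the three interfaces are strict.

- On $\{v=0,\ r\ge3w\}$, we have $\Phi_2\ge1>\Phi_1$, because $\Gamma(4w)\le C\epsilon\ln(1/\epsilon)$ and $\epsilon\le1/\Lambda$.
- On $\{r=3w,\ v\ge0\}$, we have $\Phi_2\ge\Gamma(3w)>\Gamma(4w)\ge\Phi_1$.
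- On $\{v=5w\}$, we have $0\le\Phi_2\le\Gamma(5w)\le\Gamma(4w)-25\epsilon<\Phi_1$, because $e^{5\epsilon}-1\le10\epsilon$.

So $\Phi$ is locally the minimum of at most two $C^2$ functions, each with drift at most $C\rho$. By the Itô-Tanaka formula, $\Phi(X_s)-C\rho s$ is a local supermartingale until $v=-\ell$. The function $\Phi$ is bounded and non-negative. It vanishes for $v\ge\ell$ and exceeds $1/2$ at $v=-\ell$. Optional stopping proves (10).

*Crossing the blocks.* For $j<J$, let phase $j$ be the period with $\tau\in(\theta_{j+1},\theta_j]$. Let phase $J$ be the period with $\tau\le\theta_J$. Denote their lengths by $W_j$. In phase $j$, we have $\nu\theta_0/\tau\ge\epsilon_j^2\Lambda^{-8}$. The hypothesis of the lemma therefore gives

$$\nu\sum_{j<J}\epsilon_j^{d-1}W_j\le\Lambda^{-2d-4},\qquad\nu W_J\le\Lambda^{-d-5}.\tag{11}$$

Suppose that phase $j<J$ begins with $u$ at or beyond the right end of block $j$. To reach the left end during this phase, the process must cross all $2^j$ cells in disjoint time intervals. At least half of the crossings must then take time at most $2^{1-j}W_j$.

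Apply (10) at the first visit to the right end of each cell, and apply Markov's inequality to the number of fast crossings. The probability of reaching the left end is at most

$$C\epsilon_j^{d-1}\theta_j\ell_j^{-2}2^{-j}W_j=C\Lambda^4\nu\epsilon_j^{d-1}W_j.$$

By (11), these probabilities sum to at most $1/2$. So, with probability at least $1/2$, phase $J$ begins with $u\ge R/2$.

On this event, Lemma 3 shows that the final value of $u$ is at least

$$e^{-\nu W_J}R/2-C\Lambda^4R\,\nu W_J$$

plus a centered Gaussian independent of the earlier phases. By (11), the displayed quantity is at least $R/4$. Hence $u\ge R/4$ with probability at least $1/4$, and then $f\ge\nu u^2/2\ge\theta_0/32$. ∎

*Proof of Lemma 5.* (a) We use the Bakry-Émery criterion with the Holley-Stroock perturbation principle (Bakry et al., 2014, Chapter 5). If $q$ is $\nu$-strongly convex and $0\le h\le\tau$, they give

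$$\mathrm{KL}(p\|\pi_\tau)\le\frac{e\tau}{2\nu}\,\mathbb E_p\|\nabla\ln(p/\pi_\tau)\|^2.$$

These conditions hold, since $h\le\Lambda^2\theta_0\le\tau$. While $\tau$ is constant, $K'=-\tau\,\mathbb E\|\nabla\ln(p_s/\pi_\tau)\|^2\le-\nu K/2$.

When $\tau$ drops to $\tau/(1+\delta_i)$, the normalizer $Z_\tau$ decreases, so $K$ increases by at most $\delta_i\mathbb Ef/\tau$. The variational formula for KL gives

$$\mathbb Ef/(2\tau)\le K+\ln(Z_{2\tau}/Z_\tau).$$

Moreover, $Z_{2\tau}/Z_\tau\le2^de$, because $q(2x)\ge2q(x)$ and $0\le h\le\tau$. So each drop increases $K$ by at most $C\delta_i(K+1)$. Since $\sum_i\delta_i\le\delta\le1$, the claim follows.

(b) At a constant temperature $\tau$, the transition kernel is positive and leaves $e^{-f/\tau}dx$ invariant. It therefore preserves the lower bound. When $\tau$ drops, $e^{-f/\tau}$ can only decrease, because $f\ge0$. ∎

*Proof of Lemma 6.* Interpolate SGD as in Lemma 2. This process and (5) have the same diffusion coefficient, and their drifts have linear growth. Girsanov's theorem, applied as in Dalalyan (2017), bounds the divergence by

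$$\sum_{t\ge n}\frac1{4\eta_t}\int_0^{\eta_t}\mathbb E\|\nabla f(z_s)-\nabla f(x_t)\|^2ds\le\frac14\sum_{t\ge n}\eta_t^2\big(\mathbb E\|\nabla f(x_t)\|^2+2d\big).$$

Summing (1) gives $\sum_{t\ge n}\eta_t\mathbb E\|\nabla f(x_t)\|^2\le2\Delta_n+2d\sum_{t\ge n}\eta_t^2$. Since $\eta_t\le\eta_n\le1$, the claim follows. ∎
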